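\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\fc}{\mathfrak{d}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\im}{\mathbf{i}}

\title{Super-resolution on the torus:\\ a short proof of the unicity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Josz, Lasserre and Mourrain \cite{JLM}:
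a signed measure on a set $\Xi$ of $r\ge2$ points of the $n$-dimensional torus
is the only measure of least total variation with the same moments up to degree
$\fc$, as soon as $\fc\ge 2\pi r(r-1)\Ec(\Xi)$, where $\Ec(\Xi)$ is the
interpolation entropy of $\Xi$. The dual certificate is written in closed form
and is bounded by one application of the arithmetic-geometric mean inequality.
With no extra work, the constant $2\pi$ becomes $4$ and the weights may be
complex. We then deduce the exact recovery results for sparse polynomial
interpolation.

\medskip
\noindent\textbf{Keywords} Super-resolution $\cdot$ Dual certificate $\cdot$
Total variation $\cdot$ Sparse interpolation
\end{abstract}

\section{Introduction}

A polynomial with few terms should be identifiable from few of its values.
Suppose that such a polynomial $g$, in $n$ variables and with $r$ terms, is
available only through a \emph{black box}. If the box is queried at the powers
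of a fixed point of the torus $\T^n$, then its answers are the moments of a
measure with $r$ atoms. The atoms encode the exponents of $g$ and the weights are
its coefficients. This way of reading evaluations underlies the Prony-type
algorithm of Ben-Or and Tiwari \cite{BT}.

\emph{Super-resolution} looks for the measure by minimizing the total variation
under the moment constraints. To prove that this succeeds one exhibits a
\emph{dual certificate}: a trigonometric polynomial of low degree which takes
the signs of the weights at the atoms and has modulus less than $1$ at every
other point. Passing from a certificate to unicity is routine
\cite{CFG,dCG}, so the difficulty lies in the construction. We first recall three
known constructions.

\subsection*{Sums of squares}
When all weights are positive, one may take $1$ minus a small sum of squares
that vanishes exactly on the support. See De Castro and Gamboa \cite{dCG} for
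positive measures in one variable, and Kunis et al.\ \cite[Theorem 3.5]{KPRO} and
Garc\'ia et al.\ \cite[Theorem 1.2]{GHJV} in several variables. These proofs are
very short, but they do not apply to weights of both signs.

\subsection*{Kernel interpolation}
For signed weights, Cand\`es and Fernandez-Granda \cite{CFG} combine translates
of a squared Fej\'er kernel and of its derivatives, for $n=1,2$. The
coefficients solve a linear system whose inverse has to be estimated, and the
result is then bounded separately near the atoms and far from them. Poon,
Keriven and Peyr\'e \cite{PKP} carry out this approach in any dimension. The
hypothesis is a minimum distance between the atoms, with a constant that depends
on $n$.

\subsection*{Interpolation entropy}
Josz, Lasserre and Mourrain \cite{JLM} measure the separation of the support
$\Xi$ by the size $\Ec(\Xi)$ of its interpolation polynomials $u_1,\ldots,u_r$.
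Their unicity theorem \cite[Theorem 3.4]{JLM} states that, in every dimension,
the moments of $\ell_1$-degree at most $\fc$ suffice when
\begin{equation}\label{eq:JLM}
\fc\;\ge\;2\pi\,r(r-1)\,\Ec(\Xi).
\end{equation}
Their polynomial is $T(\sum_i v_i|u_i|^2)$, where $T$ is a Chebyshev polynomial
and the $v_i$ are extremal points of $T$ close to the origin. Unicity is then
argued through the Lebesgue decomposition and the Radon--Nikodym theorem. This is
the only earlier argument for \eqref{eq:JLM} that we know of, and the closest to
ours. It uses the constant $4\pi$ rather than $2\pi$, and it gives modulus less
than $1$ only on a dense open set, which is less than the unicity step requires
(see Section~\ref{sec:discussion}).

\subsection*{Contribution}

$\bullet$ We prove the unicity theorem under \eqref{eq:JLM}, and in fact with $4$
in place of $2\pi$ and for complex weights (Theorem~\ref{thm:unicity}). The whole
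proof is in Section~\ref{sec:unicity}. It relies on the triangle inequality and
the arithmetic-geometric mean inequality, and on no result from the
super-resolution literature.

$\bullet$ We keep from \cite{JLM} the idea of starting from the $|u_i|^2$ and of
controlling their size with a univariate polynomial. The new step is to
\emph{multiply} all of them by one weight, independent of the signs, which makes
their sum at most $1$. The signs and the strict inequality then come from
degree-one peak functions, a classical tool of function theory on the polydisc
(see \cite{Rudin} for background).

$\bullet$ In Section~\ref{sec:interpolation} we deduce the recovery results for
sparse polynomials. Because complex weights are allowed, we also obtain unicity
when only moments with nonnegative exponents are prescribed, a choice that is
used heuristically in \cite[\S5]{JLM}.

\section{Notation and preliminaries}

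\subsection{Notation and definitions}
Let $\T^n=\{\z\in\CC^n:|z_1|=\cdots=|z_n|=1\}$, and let $\|\cdot\|_\infty$ be the
supremum norm on $\T^n$. For $d\in\N$ we write $\A_d$ for the complex span of the
functions $\z^\alpha=z_1^{\alpha_1}\cdots z_n^{\alpha_n}$ on $\T^n$ with
$\alpha\in\Z^n$ and $\|\alpha\|_1=\sum_k|\alpha_k|\le d$. Since
$\overline{\z^\alpha}=\z^{-\alpha}$ on $\T^n$,
\begin{equation}\label{eq:rules}
f\in\A_d,\ h\in\A_e\quad\Longrightarrow\quad \bar f\in\A_d,\quad fh\in\A_{d+e}.
\end{equation}

Let $\Xi=\{\xi_1,\ldots,\xi_r\}$ be a set of $r\ge1$ distinct points of $\T^n$,
with $\xi_i=(\xi_{i,1},\ldots,\xi_{i,n})$. An \emph{interpolation family} for
$\Xi$ consists of $u_1,\ldots,u_r\in\A_{r-1}$ such that $u_i(\xi_i)=1$ and
$u_i(\xi_j)=0$ for $j\ne i$. One such family is given by Lagrange's formula
\begin{equation}\label{eq:lagrange}
u_i(\z)=\prod_{j\ne i}\frac{z_{k}-\xi_{j,k}}{\xi_{i,k}-\xi_{j,k}},
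\end{equation}
where in each factor $k=k(i,j)$ is a coordinate in which $\xi_i$ and $\xi_j$
differ. The \emph{interpolation entropy} of $\Xi$ is\footnote{The definition
printed in \cite{JLM} evaluates the $u_i$ at a point of $\Xi$, which would always
give $1$. This is a misprint: the proof of \cite[Lemma 3.3]{JLM} takes the
maximum over $\T^n$, as we do. With the value $1$ the theorem would be false, by
Lemma~\ref{lem:lower}.}
\[
\Ec(\Xi)=\inf\Big\{\max_{1\le i\le r}\|u_i\|_\infty^2\ :\ (u_i)
\text{ is an interpolation family for }\Xi\Big\}.
\]
It is finite, and it is at least $1$ because $u_i(\xi_i)=1$.

\subsection{Super-resolution}
Let $\M(\T^n)$ be the space of complex Borel measures on $\T^n$, with the norm
$\|\mu\|_{TV}=|\mu|(\T^n)$. Given $\rho=\sum_{i=1}^r\omega_i\delta_{\xi_i}$ and
$\fc\in\N$, the super-resolution problem is
\begin{equation}\label{pb:tv}
\inf_{\mu\in\M(\T^n)}\Big\{\|\mu\|_{TV}\ :\ \int f\,d\mu=\int f\,d\rho
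\quad\text{for all } f\in\A_\fc\Big\}.
\end{equation}
It is equivalent to impose the constraints on a basis of $\A_\fc$. In \cite{JLM}
both $\rho$ and $\mu$ are real. If a real $\rho$ is the unique optimal solution of
\eqref{pb:tv}, then it is a fortiori the unique optimal solution among real
measures.

\section{Unicity}\label{sec:unicity}

Throughout, we set
\begin{equation}\label{eq:d0}
m=\lfloor r\,\Ec(\Xi)\rfloor\ \ge 1,\qquad \fc_0=2(r-1)(m+1)+1 .
\end{equation}

\subsection{A dual certificate in closed form}

\noindent\textbf{The idea.} The polynomial $\sum_i\epsilon_i|u_i|^2$ takes the
prescribed values $\epsilon_i$ on $\Xi$, and its modulus is at most
$S=\sum_i|u_i|^2$. We would like to divide it by $S$, but the quotient is not a
polynomial. However, $S$ equals $1$ at every atom. So it is enough to multiply by
a nonnegative polynomial in $S$ which stays below $1/S$ and touches it at $S=1$.
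The arithmetic-geometric mean inequality supplies one.

\begin{lem}\label{lem:certificate}
Let $\epsilon_1,\ldots,\epsilon_r$ be complex numbers of modulus $1$. There is
$q\in\A_{\fc_0}$ such that $q(\xi_i)=\epsilon_i$ for all $i$, and $|q(\z)|<1$ for
all $\z\in\T^n\setminus\Xi$.
\end{lem}

\begin{proof}
Since $r\,\Ec(\Xi)<m+1$, there is an interpolation family such that
$S=\sum_{i}|u_i|^2\le m+1$ on $\T^n$. Define
\begin{equation}\label{eq:q}
q=W\sum_{i=1}^r\epsilon_i\,\ell_i\,|u_i|^2,
\qquad
W=\Big(\frac{m+1-S}{m}\Big)^{m},
\qquad
\ell_i(\z)=\frac{1+\sum_{k=1}^n \overline{\xi_{i,k}}\,z_k}{n+1}.
\end{equation}
By \eqref{eq:rules} we have $|u_i|^2\in\A_{2(r-1)}$, $W\in\A_{2(r-1)m}$ and
$\ell_i\in\A_1$, so $q\in\A_{\fc_0}$. At $\xi_i$ we have $S=W=\ell_i=1$, so
$q(\xi_i)=\epsilon_i$.

At each point of $\T^n$, the product $SW$ consists of $m+1$ nonnegative factors,
namely $S$ and $m$ copies of $(m+1-S)/m$. Their arithmetic mean is $1$, hence
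\[
SW\le 1 .
\]
If $\z\neq\xi_i$, then $\ell_i(\z)$ is the mean of $n+1$ numbers of modulus $1$
which are not all equal, so $|\ell_i(\z)|<1$. Therefore, on $\T^n\setminus\Xi$,
\[
|q|\;\le\;SW\,\max_i|\ell_i|\;<\;1 .\qedhere
\]
\end{proof}

\subsection{The unicity theorem}

The remaining step is the usual duality argument; compare \cite[Lemma 1.1]{dCG}
and the proof of \cite[Theorem 1.2]{GHJV}.

\begin{thm}\label{thm:unicity}
Let $\rho=\sum_{i=1}^r\omega_i\delta_{\xi_i}$ with $\omega_i\in\CC$. If
$\fc\ge\fc_0$, then $\rho$ is the unique optimal solution of \eqref{pb:tv}. In
particular this holds if $r\ge2$ and
\[
\fc\;\ge\;4\,r(r-1)\,\Ec(\Xi),
\]
and hence if $r\ge 2$ and $\fc$ satisfies \eqref{eq:JLM}.
\end{thm}

\begin{proof}
Choose $\epsilon_i$ of modulus $1$ with $\epsilon_i\omega_i=|\omega_i|$, and let
$q$ be as in Lemma~\ref{lem:certificate}. Every feasible $\mu$ satisfies
\[
\|\rho\|_{TV}=\int q\,d\rho=\int q\,d\mu\;\le\;\int|q|\,d|\mu|\;\le\;\|\mu\|_{TV},
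\]
so $\rho$ is optimal. If $\mu$ is optimal too, then $\int(1-|q|)\,d|\mu|=0$. The
integrand is zero on $\Xi$ and positive elsewhere, so $\mu$ is concentrated on
$\Xi$. As $u_i\in\A_\fc$, we get
$\mu(\{\xi_i\})=\int u_i\,d\mu=\int u_i\,d\rho=\omega_i$ for all $i$, that is,
$\mu=\rho$.

Finally, let $r\ge2$ and $K=r(r-1)\Ec(\Xi)$. Then, term by term,
\[
\fc_0=2(r-1)m+2(r-1)+1\;\le\;2K+K+K .\qedhere
\]
\end{proof}

\begin{rem}
For $r=1$ we have $\fc_0=1$, so unicity holds for all $\fc\ge1$. Condition
\eqref{eq:JLM} would then also allow $\fc=0$, but that case has to be excluded,
since every $\omega_1\delta_{\z}$, $\z\in\T^n$, is optimal. Apart from this
degenerate case, Theorem~\ref{thm:unicity} contains \cite[Theorem 3.4]{JLM}.
\end{rem}

\section{Sparse interpolation}\label{sec:interpolation}

\subsection{Exact recovery of a black-box polynomial}
Let $g=\sum_{\beta\in\Gamma}g_\beta\,\x^\beta$, where $\Gamma\subset\N^n$ has
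$r\ge1$ elements and $g_\beta\in\R\setminus\{0\}$. Fix $\varphi\in\T^n$ and, for
$\alpha\in\Z^n$, let $\varphi^\alpha$ denote the point
$(\varphi_1^{\alpha_1},\ldots,\varphi_n^{\alpha_n})$ of $\T^n$. As in \cite{JLM},
$\varphi$ is chosen so that the points $\varphi^\beta$, $\beta\in\Gamma$, are
distinct. For instance, one may take $\varphi_k=e^{2\pi\im/N}$ with an integer $N$
larger than all the partial degrees of $g$, or $\varphi_k=e^{2\pi\im\theta_k}$ with
$\theta_k$ irrational. Put
\[
\Xi=\{\varphi^\beta:\beta\in\Gamma\},\qquad
\rho=\sum_{\beta\in\Gamma}g_\beta\,\delta_{\varphi^\beta}.
\]
The data of \eqref{pb:tv} are then values of $g$, because
\begin{equation}\label{eq:moments}
\sigma_\alpha:=g(\varphi^\alpha)
=\sum_{\beta\in\Gamma}g_\beta\prod_{k=1}^n\varphi_k^{\alpha_k\beta_k}
=\int\z^\alpha\,d\rho .
\end{equation}
The dual problem is
\begin{equation}\label{pb:dual}
\sup\Big\{\Re\sum_\alpha f_\alpha\sigma_\alpha\ :\
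f=\sum_\alpha f_\alpha\z^\alpha\in\A_\fc,\quad \|\Re f\|_\infty\le1\Big\}.
\end{equation}
The next two statements correspond to \cite[Theorem 3.5 and Proposition 3.8]{JLM}.

\begin{thm}\label{thm:recovery}
Let $\fc\ge\fc_0$, which is the case if $\fc\ge4r^2\Ec(\Xi)$. Then $\rho$ is the
unique optimal solution of \eqref{pb:tv}. Problems \eqref{pb:tv} and
\eqref{pb:dual} have the same value $\sum_\beta|g_\beta|$, and \eqref{pb:dual} has
an optimal solution. A feasible $f$ is optimal if and only if
$\Re f(\varphi^\beta)=\operatorname{sign}g_\beta$ for all $\beta\in\Gamma$.
\end{thm}

\begin{proof}
Unicity and the value of \eqref{pb:tv} are given by Theorem~\ref{thm:unicity}. By
\eqref{eq:moments}, the objective of \eqref{pb:dual} equals
$\sum_\beta g_\beta\,\Re f(\varphi^\beta)$. For feasible $f$ this is at most
$\sum_\beta|g_\beta|$, with equality exactly under the stated sign conditions.
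Lemma~\ref{lem:certificate} provides a feasible $f$ which meets them.
\end{proof}

\begin{prop}
Let $\fc\ge\fc_0$, and let $B\subset\N^n$ be a finite set containing $\Gamma$ on
which $\beta\mapsto\varphi^\beta$ is injective. Then the coefficient vector of $g$
is the unique optimal solution of the linear program
\[
\min_{c\in\R^B}\Big\{\|c\|_1\ :\ \sum_{\beta\in B}c_\beta
\prod_{k=1}^n\varphi_k^{\alpha_k\beta_k}=\sigma_\alpha\quad
\text{for all }\alpha\in\Z^n,\ \|\alpha\|_1\le\fc\Big\}.
\]
\end{prop}

\begin{proof}
The map $c\mapsto\sum_\beta c_\beta\delta_{\varphi^\beta}$ is injective. It sends
a feasible $c$ to a feasible measure of \eqref{pb:tv} of norm $\|c\|_1$, and the
coefficient vector of $g$, which is feasible, to $\rho$. Now apply
Theorem~\ref{thm:unicity}.
\end{proof}

\subsection{Evaluations with nonnegative exponents}
Since Theorem~\ref{thm:unicity} allows complex weights, the usual shift of
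frequencies removes the negative exponents.

\begin{prop}
Let $\rho$ be as in Theorem~\ref{thm:unicity}. Then $\rho$ is the unique measure
of least total variation among those $\mu\in\M(\T^n)$ for which
$\int\z^\alpha d\mu=\int\z^\alpha d\rho$ for all $\alpha\in\N^n$ with
$\|\alpha\|_1\le(n+1)\fc_0$.
\end{prop}

\begin{proof}
Let $\gamma=(\fc_0,\ldots,\fc_0)$. If $\alpha\in\Z^n$ and $\|\alpha\|_1\le\fc_0$,
then $\alpha+\gamma\in\N^n$ and $\|\alpha+\gamma\|_1\le(n+1)\fc_0$. So for any
$\mu$ as in the statement, the measures $\z^\gamma\mu$ and $\z^\gamma\rho$ give the
same integral to each element of $\A_{\fc_0}$. If $\mu\ne\rho$ they are distinct,
and Theorem~\ref{thm:unicity}, applied to $\z^\gamma\rho$, yields
$\|\mu\|_{TV}=\|\z^\gamma\mu\|_{TV}>\|\z^\gamma\rho\|_{TV}=\|\rho\|_{TV}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

$\bullet$ Regarding the strict inequality, \cite[Lemma 3.3]{JLM} gives $|q|<1$ on
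a dense open set, and the proof of \cite[Theorem 3.4]{JLM} infers from this that
$|\int q\,d\nu|<\|\nu\|_{TV}$ for a nonzero $\nu$ concentrated outside $\Xi$. The
inference is not valid. Take $\Xi=\{(1,1),(-1,1)\}\subset\T^2$. The family
$(1\pm z_1)/2$ attains $\Ec(\Xi)=1$, and $T(\sum_iv_i|u_i|^2)$ does not depend on
$z_2$. It therefore has modulus $1$ at $(1,-1)$, and $\nu=\delta_{(1,-1)}$ gives
equality. That argument thus needs a further step to be complete. In
\eqref{eq:q} the factors $\ell_i$ settle this point, at the price of one degree.

$\bullet$ Regarding the degree, we chose $W$ to make the proof as short as
possible. A Chebyshev weight in the same formula lowers the degree to about
$\pi(r-1)\sqrt{r\,\Ec(\Xi)}$, and the exponent $1/2$ of $\Ec(\Xi)$ cannot be
lowered. Both facts are proved in the Appendix, and neither is used in the proofs
above.

$\bullet$ Regarding kernel interpolation, the bounds of \cite{CFG,PKP} are much
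better than ours for many well-separated atoms in a fixed dimension. We do not
reprove them. On the other hand, the constants of Theorem~\ref{thm:unicity} do not
involve $n$.

\section{Conclusion}

The unicity theorem of \cite{JLM} comes down to the inequality
\[
s\,\Big(\frac{m+1-s}{m}\Big)^m\le1\qquad\text{for }0\le s\le m+1 .
\]
It turns an interpolation family into nonnegative polynomials $W|u_i|^2$ that
still interpolate and whose sum is at most $1$. One such family yields the dual
certificates for all sign patterns at once.

\appendix
\setcounter{section}{1}
\setcounter{thm}{0}
\setcounter{equation}{0}
\section*{Appendix}

\begin{lem}
Lemma~\ref{lem:certificate} and the first assertion of Theorem~\ref{thm:unicity}
remain true if $\fc_0$ is replaced by $2(r-1)p+1$, where
$p=\lfloor\frac{\pi}{2}\sqrt{r\,\Ec(\Xi)}\rfloor+1$.
\end{lem}

\begin{proof}
Let $a=\sin^2\frac{\pi}{2p}$. Then
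$a\,r\,\Ec(\Xi)\le(\frac{\pi}{2p})^2\,r\,\Ec(\Xi)<1$, so some interpolation family
satisfies $aS\le1$ on $\T^n$. Let $T_p$ be the Chebyshev polynomial, defined by
$T_p(\cos\theta)=\cos p\theta$, and set
\[
w(s)=\frac{1-T_p(1-2as)}{2s}.
\]
As $T_p(1)=1$, this is a polynomial of degree $p-1$. As $1-2a=\cos(\pi/p)$, we have
$w(1)=1$. As $|T_p|\le1$ on $[-1,1]$, we have $w(s)\ge0$ and $s\,w(s)\le1$ on
$[0,1/a]$. Thus $W=w(S)\in\A_{2(r-1)(p-1)}$ is nonnegative, equals $1$ on $\Xi$
and satisfies $SW\le1$. These are the only properties of $W$ used in
Section~\ref{sec:unicity}.
\end{proof}

\begin{lem}\label{lem:lower}
Let $n=1$, $0<t\le\pi/2$, $\Xi=\{e^{\im t},e^{-\im t}\}$ and
$\rho=\delta_{e^{\im t}}-\delta_{e^{-\im t}}$. Then
$\frac1{2t}\le\sqrt{\Ec(\Xi)}\le\frac{\pi}{2t}$. If $\fc<1/t$, then $\rho$ is not
optimal in \eqref{pb:tv}, even among real measures.
\end{lem}

\begin{proof}
Bernstein's inequality \cite[Chapter X]{Zygmund} states that
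$|\frac{d}{d\theta}f(e^{\im\theta})|\le d\,\|f\|_\infty$ for $f\in\A_d$. Hence
\begin{equation}\label{eq:bernstein}
\Big|\int f\,d\rho\Big|\le2td\,\|f\|_\infty\qquad\text{for all }f\in\A_d .
\end{equation}
Taking $d=1$ and $f=u_1$ gives the lower bound on $\Ec(\Xi)$. The polynomials
\eqref{eq:lagrange} have norm $1/\sin t\le\pi/(2t)$, which gives the upper bound.
Now let $\fc<1/t$. By \eqref{eq:bernstein} with $d=\fc$ and the Hahn--Banach and
Riesz representation theorems, \eqref{pb:tv} has a feasible $\mu$ with
$\|\mu\|_{TV}\le2t\fc<2=\|\rho\|_{TV}$. Since $\rho$ is real and $\A_\fc$ is stable
under conjugation, $\Re\mu$ is also feasible, and its norm is no larger.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BT}
M.~Ben-Or, P.~Tiwari: A deterministic algorithm for sparse multivariate
polynomial interpolation. In: Proc.\ 20th ACM Symposium on Theory of Computing,
301--309 (1988).

\bibitem{CFG}
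E.~J.~Cand\`es, C.~Fernandez-Granda: Towards a mathematical theory of
super-resolution. Comm.\ Pure Appl.\ Math.\ \textbf{67}, 906--956 (2014).

\bibitem{dCG}
Y.~De Castro, F.~Gamboa: Exact reconstruction using Beurling minimal
extrapolation. J.\ Math.\ Anal.\ Appl.\ \textbf{395}, 336--354 (2012).
arXiv:1103.4951.

\bibitem{GHJV}
H.~Garc\'ia, C.~Hern\'andez, M.~Junca, M.~Velasco: Approximate super-resolution
of positive measures in all dimensions. arXiv:1809.05994.

\bibitem{JLM}
C.~Josz, J.~B.~Lasserre, B.~Mourrain: Sparse polynomial interpolation: sparse
recovery, super resolution, or Prony? Adv.\ Comput.\ Math.\ \textbf{45},
1401--1437 (2019). Our numbering and comments refer to arXiv:1708.06187.

\bibitem{KPRO}
S.~Kunis, T.~Peter, T.~R\"omer, U.~von der Ohe: A multivariate generalization of
Prony's method. Linear Algebra Appl.\ \textbf{490}, 31--47 (2016).
arXiv:1506.00450.

\bibitem{PKP}
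C.~Poon, N.~Keriven, G.~Peyr\'e: Support localization and the Fisher metric for
off-the-grid sparse regularization. arXiv:1810.03340.

\bibitem{Rudin}
W.~Rudin: Function Theory in Polydiscs. Benjamin, New York (1969).

\bibitem{Zygmund}
A.~Zygmund: Trigonometric Series, 2nd edition, Vol.~II. Cambridge University
Press (1959).

\end{thebibliography}

\end{document}
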